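\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{Claim}{Claim}[section]
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\B{{\mathbf B}}
\def\cP{{\mathcal P}}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\tr}{tr}

\title[Affine and quadratic weak subsystems]{Weak subsystems\\
of near-control-affine dynamics:\\
sharp bounds for affine and quadratic reductions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider near-control-affine systems with $m$ controls in $[-1,1]$, in which all the $M$ products of at most $d$ distinct controls may appear. Lai, Motta and Rampazzo showed that Minimum Restraint Functions for such a system can be sought on a control-affine weak subsystem, at the price of shrinking the controls by the factor $1/M$. We ask how much can be gained by any other substitution, independent of the vector fields, which is affine or quadratic in $N$ new controls ranging over a cube.

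Let $\eta$ be the largest amplitude of the original controls that the convexified subsystem reproduces. For fixed $d\ge4$ and $N\ge M^2$, we prove that the best $\eta$ is of order $1/\sqrt m$ in the affine case and of order $\min\{1,\sqrt{\log N/m}\}$ in the quadratic case. In particular, a lossless quadratic subsystem exists, but it requires $2^{\Theta(m)}$ controls. The obstruction is an estimate for measures on the sphere whose fourth moments depend quadratically on a point of a cube.
\end{abstract}

\maketitle

\section{Introduction}

Motivated by the search for Lyapunov-like functions, we study the simplification of control systems of the form
\begin{equation}\label{sys}
\dot x=f(x,u):=f_0(x)+\sum_{1\le |S|\le d}u^Sf_S(x),\qquad u^S:=\prod_{i\in S}u_i,\qquad u\in U_1,
\end{equation}
where: i) $x$ belongs to an open set $\Omega\subseteq\R^n$ and the vector fields are continuous; ii) $U_r:=[-r,r]^m$; iii) $S$ runs over the $M:=\sum_{i=1}^d\binom mi$ nonempty subsets of $\{1,\dots,m\}$ with at most $d$ elements. These are the \emph{near-control-affine} systems of Lai, Motta and Rampazzo \cite[Definition 4.1]{LMR}, with bounded controls.\footnote{In \cite{LMR} the control $u_i\in[-r,r]$ enters through an odd power $u_i^{K_i}$. We take $(u_i/r)^{K_i}$ as the control, and write $d$ for their $\bar d$.} We call $d$ the \emph{order} of the system.

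Lemma 4.4 of \cite{LMR} states that the control-affine field $f_0+M^{-1}\sum_Sw_Sf_S$, $w\in[-1,1]^M$, takes its values in $\co f(x,U_1)$. In other words, it is a \emph{weak subsystem}. Hence, for a cost independent of the control, each of its Minimum Restraint Functions is one for \eqref{sys} too \cite[Theorem 4.3]{LMR}. This test discards most of the available velocities. One may hope to lose less by choosing the subsystem differently, by giving it more controls, or by letting it be quadratic in the controls, as the mechanical systems of \cite{BR,LMR} are. Our purpose is to determine how far these improvements can go.

Let us set
$$
v(u):=(u^S)_{1\le|S|\le d}\in\R^M,\qquad \cP:=\co v(U_1),\qquad \B:=[-1,1]^N .
$$

\begin{definition}\label{defred}
A \emph{reduction with $N$ controls} is a polynomial map $Q:\B\to\cP$. Its \emph{amplitude} $\eta(Q)$ and its \emph{ratio} $\tau(Q)$ are the suprema of the numbers $\eta,\tau\in[0,1]$ such that, respectively,
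$$
v(U_\eta)\subseteq\co Q(\B),\qquad\qquad \tau\cP\subseteq\co Q(\B)
$$
(with $\sup\emptyset:=0$). For $j=1,2$, we let $\eta_j=\eta_j(m,d,N)$ and $\tau_j=\tau_j(m,d,N)$ be their suprema over the reductions of degree at most $j$.
\end{definition}

Thus $Q$ is a reduction exactly when
$$
f_Q(x,w):=f_0(x)+\sum_SQ_S(w)f_S(x),\qquad w\in\B,
$$
is a weak subsystem for every choice of the vector fields. If $0<\eta\le\eta(Q)$, then
\begin{equation}\label{sandwich}
\co f(x,U_\eta)\subseteq\co f_Q(x,\B)\subseteq\co f(x,U_1).
\end{equation}
So the test on $f_Q$ accepts every Minimum Restraint Function that needs only controls of size $\eta$. The reduction of \cite{LMR} is $Q(w)=w/M$, and it has $\eta(Q)=\tau(Q)=1/M$.

Our main result reads as follows. Here and below $C$ is an absolute constant, and constants with a subscript are positive and depend on that subscript only.

\begin{theorem}\label{main}
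Let $4\le d\le m$ and $N\ge2$. Then
\begin{itemize}
\item[{\bf (i)}] quadratic reductions verify
$$
\eta_2\le C\sqrt{\frac{\log N}{m}}\,,
$$
so a quadratic map with $\co Q(\B)=\cP$ must have $N\ge e^{m/C^2}$.
\end{itemize}
Furthermore,
\begin{itemize}
\item[{\bf (ii)}] if $N\ge M^2$, then $\eta_2\ge c_d\min\{1,\sqrt{\log N/m}\}$, and if $N\ge2^m$, then $\eta_2=1$;
\item[{\bf (iii)}] if $N\ge M$, then $6^{-d}/\sqrt{2m}\le\eta_1\le3/\sqrt m$.
\end{itemize}
\end{theorem}

The main point is {\bf (i)}. It fails for $d\le2$, where $Q=v$ is a lossless quadratic reduction with $N=m$. From order four on, a quadratic subsystem with polynomially many controls beats the best affine one by a factor of at most $C_d\sqrt{\log m}$. The same method locates the best substitute for the factor $1/M$ in the sense of ratios.

\begin{theorem}\label{ratio}
Let $d$ be even, $4\le d\le m$, and $N\ge M$. Then
$$
\frac{6^{-d}}{\sqrt M}\le\tau_1\le\frac{C_d}{\sqrt M},\qquad\qquad \tau_1\le\tau_2\le\frac{C_d(\log N)^{d/2}}{\sqrt M}.
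$$
\end{theorem}

We do not treat systems of order three or reductions of degree larger than two, and we do not know the best power of the logarithm in Theorem \ref{ratio}.

\vskip0.3truecm
Let us compare these statements with earlier work. O'Donnell and Zhao \cite{OZ}, in their study of almost $d$-wise uniform distributions, proved that $\cP$ contains a ball about the origin whose radius depends on $d$ only. Their results also show that, for even $d$, the largest coordinate cube in $\cP$ about the origin has size of order $M^{-1/2}$. Our affine constructions are direct consequences of that ball, and the affine upper bounds follow from central symmetry. They are included for comparison.

The rate $\sqrt{\log N/m}$ is familiar from the approximation of convex bodies by polytopes with $N$ vertices, see \cite{Bar} and the references therein. However, $\co Q(\B)$ may have $2^{N-1}$ extreme points, or infinitely many, so counting them does not give {\bf (i)}. The bounds of Lee, Raghavendra and Steurer \cite{LRS} on semidefinite lifts concern a different class of representations. Indeed the cut polytope, which has no small lift, is itself the convex hull of a quadratic image of a cube. Finally, a \emph{single} polynomial of fixed degree on $\{-1,1\}^m$ can be made quadratic with polynomially many auxiliary variables, without changing its minimum \cite{ABCG}. A reduction has to do this for all the polynomials $\langle p,f(x,\cdot)\rangle$ at once, linearly in the covector $p$. Theorem \ref{main} shows that this requirement has an exponential cost. We are not aware of an earlier bound of this kind.

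Two known ideas enter the proof. The first is that a positive semidefinite $N\times N$ matrix of trace one holds little information on a typical one among many more than $\log N$ independent variables. This is the average encoding principle of quantum communication \cite{KNTZ}. The second is that the faces of a spectrahedron are exposed \cite{RG}, whereas the cone of nonnegative binary quartics has faces that are not. Our last step is a quantitative form of this obstruction. Grothendieck's theorem allows us to use both ideas on a cube with the loss of a constant only.

\vskip0.3truecm
The rest of this section fixes the notation. In Section \ref{seclimits} we deduce all the upper bounds from Theorem \ref{key}, and we illustrate them on an unstable system. Section \ref{seckey} contains the proof of Theorem \ref{key}. In Section \ref{secconstr} we construct the reductions that give the lower bounds. A classical moment inequality is proved in the Appendix.

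\subsection{Preliminary concepts and notation}

We set $\Sigma:=\{-1,1\}^m$. For $u\in U_1$, let $\mu_u$ be the product probability on $\Sigma$ with mean $u$. Since $v$ is affine in each variable,
\begin{equation}\label{product}
v(u)=\int v\,d\mu_u .
\end{equation}
Hence $\cP=\co v(\Sigma)$ is a polytope. The functions $1$ and $u^S$ are orthonormal in $L^2(\mu_0)$, so $\cP$ has nonempty interior. If $|u_i|<1$ for all $i$, then $\mu_u$ charges every point of $\Sigma$, and $v(u)$ is interior to $\cP$. This applies to $v(0)=0$.

\begin{definition}[\cite{LMR}]
Let ${\bf C}\subset\Omega$ be a closed target with compact boundary, $l\ge0$ a running cost, and $p_0\ge0$. A \emph{$p_0$-Minimum Restraint Function} ($p_0$-MRF) is a continuous function $W\ge0$ on $\Omega\setminus{\rm int}\,{\bf C}$ with the following properties. On $\Omega\setminus{\bf C}$ it is locally semiconcave, positive definite and proper. It stays below some $W_0\le+\infty$ and tends to $W_0$ at $\partial\Omega$. Finally,
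$$
\inf_u\big\{\langle p,f(x,u)\rangle+p_0\,l(x,u)\big\}<0
$$
for all $x\in\Omega\setminus{\bf C}$ and all limiting gradients $p$ of $W$ at $x$.
\end{definition}

If $l=l(x)$, the last condition involves $f$ only through the convex hull of the velocities, which explains the role of \eqref{sandwich}. For continuous data and a compact control set, a $p_0$-MRF implies global asymptotic controllability to ${\bf C}$ \cite[Theorem 1.1]{LMR}.

We write $\|\cdot\|_{op}$, $\|\cdot\|_{HS}$ and $\|\cdot\|_{tr}$ for the operator, Hilbert--Schmidt and trace norms. For a probability vector $\pi\in\R^N$ we set $|w|_\pi^2:=\sum_i\pi_iw_i^2$. We shall use three published facts on real $N\times N$ matrices.

\begin{itemize}
\item[{\bf (F1)}] (Grothendieck's factorization theorem, \cite[Section 2]{Pis}.) If $|w^TAw'|\le L$ for all $w,w'\in\B$, then there are probability vectors $\pi',\pi''$ such that $|w^TAw'|\le2L\,|w|_{\pi'}|w'|_{\pi''}$ for all $w,w'\in\R^N$.
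\item[{\bf (F2)}] (\cite[Theorem 4.1.1]{Tro}.) If $\|Z_j\|_{op}\le1$ for $j=1,\dots,q$, and $s_1,\dots,s_q$ are independent uniform signs, then $\E\|\sum_js_jZ_j\|_{op}\le\sqrt{2q\log(2N)}$.
\item[{\bf (F3)}] (Powers--St\o rmer inequality, \cite{PS}.) If $\sigma,\sigma'$ are positive semidefinite, then $\|\sigma^{1/2}-\sigma'^{1/2}\|_{HS}^2\le\|\sigma-\sigma'\|_{tr}$.
\end{itemize}

The letter $g$ denotes a standard Gaussian vector of $\R^m$. For even $k$ we set $\gamma_k:=\E g_1^k=(k-1)!!$.

\section{The limits of a reduction}\label{seclimits}

\subsection{The main estimate}

For a reduction $Q$, let us set $\cP_Q:=\co(Q(\B)\cup\{0\})\subseteq\cP$. We prove more than the upper bounds of the Introduction: well above the critical amplitude, a reduction misses most of the bang-bang velocities.

\begin{proposition}\label{fraction}
Let $k$ be even, $2\le k\le d$, and let $\eta\in\,]0,1]$. Let $Q$ be a reduction with $N\ge2$ controls, and let $\alpha$ be the fraction of the points $u\in\Sigma$ such that $v(\eta u)\in\cP_Q$ or $\eta^kv(u)\in\cP_Q$. Then
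$$
\alpha\,\eta^k\Big(\frac{2m}{\pi}\Big)^{k/2}\le
\begin{cases}
3\gamma_k&\text{if }\deg Q\le1,\\
C_k(\log N)^{k/2}&\text{if }\deg Q\le2\text{ and }k\ge4.
\end{cases}
$$
\end{proposition}

\begin{proof}
For each $w\in\B$ choose a probability on $\Sigma$ under which $v$ has mean $\frac12(Q(w)+Q(-w))\in\cP$. Let $\nu_w$ be its image under $u\mapsto u/\sqrt m$, which is a probability on the unit sphere. On $\Sigma$, every polynomial of degree at most $d$ is an affine function of $v(u)$. Since $\deg Q\le2$, its integral with respect to $\nu_w$ is therefore a constant plus a quadratic form in $w$. Let us set
$$
\Lambda^k:=\E\max_{w\in\B}\int\langle g,\omega\rangle^kd\nu_w(\omega)\ \ge\ \gamma_k .
$$
If $Q$ is affine, the integral does not depend on $w$, and $\Lambda^k=\gamma_k$. If $Q$ is quadratic and $k\ge4$, Theorem \ref{key} below gives $\Lambda\le C_k\sqrt{\log N}$. So it suffices to bound the left-hand side of the statement by $3\Lambda^k$.

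Let $P_g$ be the affine function on $\R^M$ such that $P_g(v(u))=(\langle g,u\rangle/\sqrt m)^k$ for all $u\in\Sigma$. It is nonnegative on $\cP$. Hence
$$
P_g(Q(w))\le P_g(Q(w))+P_g(Q(-w))=2\int\langle g,\omega\rangle^kd\nu_w(\omega).
$$
As $\E P_g(0)=\gamma_k$, we obtain
\begin{equation}\label{upper}
\E\max_{\cP_Q}P_g\le\gamma_k+2\Lambda^k\le3\Lambda^k .
\end{equation}

Now let $u$ be the vector of the signs of $g$, and let $s:=\sum_i|g_i|/\sqrt m$. By \eqref{product} and Jensen's inequality, $P_g(v(\eta u))\ge\eta^ks^k$. Since $P_g(0)\ge0$, one also has $P_g(\eta^kv(u))\ge\eta^ks^k$. The vector $u$ is uniform on $\Sigma$ and independent of $s$, and $\E s^k\ge(\E s)^k=(2m/\pi)^{k/2}$. So the left-hand side of \eqref{upper} is at least $\alpha\eta^k(2m/\pi)^{k/2}$.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{ratio}]
If $v(U_\eta)\subseteq\co Q(\B)$, then $\alpha=1$. The choice $k=4$ gives Theorem \ref{main} {\bf (i)}. For affine $Q$, the choice $k=2$ gives $\eta^2\le3\pi/(2m)<9/m$.

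If $d$ is even and $\tau\cP\subseteq\co Q(\B)$, take $k=d$ and $\eta=\tau^{1/d}$, so that again $\alpha=1$. The bounds in Theorem \ref{ratio} follow, because $M\le m^d$.
\end{proof}

\begin{remark}
Letting $Q$ depend on the state does not improve \eqref{sandwich} at a point $x$ where the vectors $f_S(x)$ are linearly independent. Indeed, at such a point every quadratic map from $\B$ to $\co f(x,U_1)$ equals $f_Q(x,\cdot)$ for some quadratic reduction $Q$.
\end{remark}

\subsection{An unstable system: the states that a reduction can recover}

Consider the near-control-affine system
\begin{equation}\label{example}
\dot x=x-v(u),\qquad u\in U_1,\qquad x\in\Omega:={\rm int}\,\cP,
\end{equation}
with $4\le d\le m$, target ${\bf C}=\{0\}$ and running cost $l(x)=|x|$. Write $\cP=\{x: h_j(x)\le1\ \forall j\}$, for finitely many linear functions $h_j$, and set
$$
W(x):=\sum_j\big(-\log(1-h_j(x))-h_j(x)\big).
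$$

\begin{Claim}
The function $W$ is a $p_0$-MRF for \eqref{example} whenever $0\le p_0<M^{-1/2}$. On the other hand, let $Q$ be a quadratic reduction with $N\ge2$ controls. If $\dot x=x-Q(w)$ has a $p_0$-MRF in $\Omega$ for some $p_0\ge0$, then $N\ge e^{cm}$, where $c>0$ is absolute.
\end{Claim}

Indeed, $W$ is smooth, vanishes only at the origin, and tends to $+\infty$ at $\partial\Omega$. For $x\in\Omega\setminus\{0\}$ let $\theta:=\max_jh_j(x)\in\,]0,1[$. Then $x/\theta\in\cP$, so $|x|\le\theta\sqrt M$ and
$$
\min_{u\in U_1}\langle\nabla W(x),x-v(u)\rangle\le\Big(1-\frac1\theta\Big)\sum_j\frac{h_j(x)^2}{1-h_j(x)}\le-\theta<-p_0|x|.
$$
This proves the first assertion.

If the subsystem has a $p_0$-MRF, then every $z\in\Omega$ can be steered to the origin, at least asymptotically. Along such a trajectory
$$
z=e^{-t}x(t)+\int_0^te^{-s}Q(w(s))\,ds .
$$
The integral belongs to the compact set $\cP_Q$ and $x(t)\to0$, so $z\in\cP_Q$. In particular $v(u/2)\in\cP_Q$ for all $u\in\Sigma$. Proposition \ref{fraction}, with $k=4$ and $\eta=1/2$, gives the second assertion.

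The same argument shows that a quadratic reduction steers to the origin at most a fraction $C(\log N/m)^2$ of the states $v(u/2)$, $u\in\Sigma$. The original system steers all of them.

\section{Quadratic families of measures}\label{seckey}

The estimate used above concerns families of measures of the following kind.

\vskip0.3truecm
{\bf Hypothesis Q$_k$}: {\it For every $w\in\B=[-1,1]^N$, $\nu_w$ is a probability measure on the unit sphere of $\R^m$. For every homogeneous polynomial $P$ of degree $k$ on $\R^m$, there are a number $c_P$ and a symmetric matrix $A_P$ such that
$$
F_P(w):=\int P\,d\nu_w=c_P+w^TA_Pw\qquad\forall w\in\B .
$$}

For even $k$, let us introduce the following seminorms of $a\in\R^m$:
$$
\|a\|_w:=\Big(\int\langle a,\omega\rangle^kd\nu_w(\omega)\Big)^{1/k},\qquad \|a\|_*:=\max_{w\in\B}\|a\|_w .
$$
We write $\|a\|_w^k=c(a)+w^TA(a)w$. The maps $c(\cdot)\ge0$ and $A(\cdot)$ are polynomial. Notice that
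\begin{equation}\label{fixed}
\E\|g\|_w^k=\gamma_k\qquad\text{for each fixed }w\in\B .
\end{equation}
The next theorem bounds what is gained by choosing $w$ after seeing $g$.

\begin{theorem}\label{key}
Let $k\ge4$ be even and $N\ge2$, and assume Hypothesis {\bf Q$_k$}. Then
$$
\Lambda:=\big(\E\|g\|_*^k\big)^{1/k}\le C_k\sqrt{\log N}.
$$
\end{theorem}

\subsection{Preliminary results}

In the first two lemmas $k$ is even and Hypothesis {\bf Q$_k$} is in force.

\begin{lemma}\label{parallelogram}
Let $P\ge0$ be homogeneous of degree $k$. If $w,w',w\pm w'\in\B$, then
$$
F_P(w\pm w')\le2F_P(w)+2F_P(w').
$$
\end{lemma}

\begin{proof}
One has $F_P(w+w')+F_P(w-w')+2F_P(0)=2F_P(w)+2F_P(w')$, and all the terms are nonnegative.
\end{proof}

\begin{lemma}\label{weights}
For every $a\in\R^m$ there is a probability vector $\pi=\pi(a)$, with positive entries, such that
$$
|w^TA(a)w'|\le6\,\|a\|_*^k\,|w|_\pi|w'|_\pi\qquad\forall w,w'\in\R^N .
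$$
\end{lemma}

\begin{proof}
For $w,w'\in\B$, the number
$$
w^TA(a)w'=\|a\|^k_{(w+w')/2}-\|a\|^k_{(w-w')/2}
$$
has modulus at most $\|a\|_*^k$. Apply {\bf (F1)}, and let $\pi$ be the average of $\pi'$, $\pi''$ and the uniform probability vector.
\end{proof}

The third lemma is a form of the average encoding principle of \cite{KNTZ}. We give a direct proof.

\begin{lemma}\label{encoding}
Let $b_1,\dots,b_q$ be independent and identically distributed. Let $\sigma=\sigma(b_1,\dots,b_q)$ be a positive semidefinite $N\times N$ matrix with $\tr\sigma\le1$, invariant under permutations of the $b_j$. Set $\sigma_0:=\E\sigma$ and $\sigma_1:=\E[\sigma\mid b_1]$. Then
$$
\E\big\|\sigma_1^{1/2}-\sigma_0^{1/2}\big\|_{HS}^2\le\sqrt{\frac{8\log(2N)}{q}} .
$$
\end{lemma}

\begin{proof}
Let $Z(b_1)$ be the sign of the symmetric matrix $\sigma_1-\sigma_0$, and set $Z_j:=Z(b_j)$. Then $\|Z_j\|_{op}\le1$ and
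$$
\E\|\sigma_1-\sigma_0\|_{tr}=\E\tr\big(Z_1(\sigma_1-\sigma_0)\big)=\E\tr\big((Z_1-\E Z_1)\sigma\big).
$$
By invariance, the index $1$ in the last term can be replaced by any $j$. Summing over $j$, symmetrizing, and using {\bf (F2)}, we get
$$
q\,\E\|\sigma_1-\sigma_0\|_{tr}\le\E\Big\|\sum_j(Z_j-\E Z_j)\Big\|_{op}\le2\,\E\Big\|\sum_js_jZ_j\Big\|_{op}\le2\sqrt{2q\log(2N)} .
$$
The conclusion follows from {\bf (F3)}.
\end{proof}

\subsection{Proof of Theorem \ref{key}}

We shall build random vectors $a,y\in\R^m$ and two random controls $w_0,w_1$ which are close to each other. If $\Lambda$ is large, the measure $\nu_{w_0}$ sees $y$ as negligible, while $\nu_{w_1}$ sees $y$ as close to $a$, and $a$ as large. The polynomial $\langle a,\omega\rangle^{k-2}\langle y,\omega\rangle^2$ will show that this is impossible.

For jointly distributed random vectors $a\in\R^m$ and $w\in\B$, let us set
$$
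[a;w]:=\big(\E\|a\|_w^k\big)^{1/k}.
$$
This quantity satisfies the triangle inequality in $a$. Moreover,
\begin{equation}\label{trivial}
[a;w]\le\Lambda\qquad\text{if $a$ is a standard Gaussian vector.}
\end{equation}
H\"older's inequality, applied first to $\nu_w$ and then to $\E$, gives
\begin{equation}\label{holder}
\E\int\langle a,\omega\rangle^{k-2}\langle a',\omega\rangle^2d\nu_w(\omega)\le[a;w]^{k-2}[a';w]^2 .
\end{equation}
All these integrals are polynomials in $(a,a',w)$, so no measurability of $w\mapsto\nu_w$ is needed.

Fix the constants
$$
R:=12\cdot2^{k/2},\qquad\kappa:=\frac{2^{-k/2}}{18R^2},\qquad\varepsilon:=\frac{\sqrt\kappa}{8},\qquad q:=\big\lceil8\varepsilon^{-2k}\log(2N)\big\rceil .
$$
It is enough to prove that $\varepsilon\Lambda<\gamma_k^{1/k}\sqrt{q+1}$. Suppose instead that
\begin{equation}\label{contra}
\gamma_k^{1/k}\sqrt{q+1}\le\varepsilon\Lambda .
\end{equation}

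\vskip0.2truecm
{\it Step 1: the two controls.}
Let $a,b_1,\dots,b_q\in\R^m$ and $\xi\in\R^N$ be independent standard Gaussian vectors, and set
$$
b:=\frac{b_1+\dots+b_q}{\sqrt q},\qquad y:=\sqrt q\,b_1 .
$$
Let $w^*\in\B$ be a maximizer of $w\mapsto\|a+b\|_w$, chosen as a function of $a+b$. Let $\pi=\pi(a)$ be as in Lemma \ref{weights}, and let $D$ be the diagonal matrix with entries $\pi_i$. Both choices are made from semialgebraic families of nonempty sets, so they can be taken to be semialgebraic, hence Borel.

The vectors $a,b$ are independent and have the same law, so $[a;w^*]=[b;w^*]$. Since $[a+b;w^*]=\sqrt2\,\Lambda$, the triangle inequality yields
\begin{equation}\label{star}
[a;w^*]^k\ge2^{-k/2}\Lambda^k .
\end{equation}

Define
$$
X_0:=\E\big[w^*(w^*)^T\mid a\big],\qquad X_1:=\E\big[w^*(w^*)^T\mid a,b_1\big],
$$
and, for $j=0,1$,
$$
G_j:=D^{-1/2}\big(D^{1/2}X_jD^{1/2}\big)^{1/2}\xi .
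$$
Given $(a,b_1)$, the vector $G_j$ is centered Gaussian with covariance $X_j$. Its coordinates have variance at most $1$. Let $H_j$ be obtained from $G_j$ by projecting each coordinate on $[-R,R]$, and set
$$
w_j:=\frac{H_j}{3R},\qquad\phi:=w_1-w_0 .
$$
Since $w_j\in\frac13\B$, the vectors $\phi$, $w_1+w_0$ and $w_0-\phi$ belong to $\B$.

\vskip0.2truecm
{\it Step 2: independence.}
We claim that
\begin{equation}\label{indep}
[y;w_0]\le\varepsilon\Lambda,\qquad[y-a;w_1]\le\varepsilon\Lambda .
\end{equation}
The conditional law of $w_j$ given $(a,y)$ is determined by $X_j$; in particular it does not involve $D$. The matrix $X_0$ is a function of $a$, so $w_0$ is independent of $y$. The matrix $X_1$ is a function of $a+b_1/\sqrt q=a+y/q$. The jointly Gaussian vectors $a+y/q$ and $y-a$ are uncorrelated, so $w_1$ is independent of $y-a$. The covariances of $y$ and $y-a$ are $qI$ and $(q+1)I$. Thus \eqref{indep} follows from \eqref{fixed} and \eqref{contra}.

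\vskip0.2truecm
{\it Step 3: $w_1$ is nearly optimal for $a$.}
We claim that
\begin{equation}\label{large}
[a;w_1]^k\ge\kappa\Lambda^k .
\end{equation}
From $(|t|-R)_+\le t^2/(4R)$ we get
$$
\E\big[|G_1-H_1|_\pi^2\mid a,b_1\big]\le\frac{3}{16R^2},\qquad \E\big[|G_1+H_1|_\pi^2\mid a,b_1\big]\le4 .
$$
By Lemma \ref{weights} and the Cauchy--Schwarz inequality,
$$
\E\big[G_1^TA(a)G_1-H_1^TA(a)H_1\big]=\E\big[(G_1-H_1)^TA(a)(G_1+H_1)\big]\le\frac6R\,\Lambda^k .
$$
The definition of $X_1$ gives $\E[c(a)+G_1^TA(a)G_1]=[a;w^*]^k$. Using $c(a)\ge0$ and \eqref{star}, we conclude that
$$
9R^2[a;w_1]^k\ge\E\big[c(a)+H_1^TA(a)H_1\big]\ge\Big(2^{-k/2}-\frac6R\Big)\Lambda^k=\frac{2^{-k/2}}2\Lambda^k ,
$$
which is \eqref{large}.

\vskip0.2truecm
{\it Step 4: the difference $\phi$.}
We claim that
\begin{equation}\label{diff}
[a;\phi]^2\le\tfrac32\,\varepsilon^2\Lambda^2,\qquad[y;\phi]\le3\Lambda .
\end{equation}
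For fixed $a$, the matrix $\sigma:=D^{1/2}w^*(w^*)^TD^{1/2}$ has trace $|w^*|_\pi^2\le1$ and is a symmetric function of $b_1,\dots,b_q$. In the notation of Lemma \ref{encoding}, $\sigma_j=D^{1/2}X_jD^{1/2}$. By that lemma and the choice of $q$,
$$
\E\big[|G_1-G_0|_\pi^2\mid a\big]=\E\big[\|\sigma_1^{1/2}-\sigma_0^{1/2}\|_{HS}^2\mid a\big]\le\varepsilon^k .
$$
The projection on $[-R,R]$ is $1$-Lipschitz, so $|\phi|_\pi\le|G_1-G_0|_\pi/(3R)$. Moreover, $\E c(a)=\gamma_k\le\varepsilon^k\Lambda^k$ by \eqref{fixed} and \eqref{contra}. Lemma \ref{weights} now gives
$$
[a;\phi]^k=\E\big[c(a)+\phi^TA(a)\phi\big]\le\varepsilon^k\Lambda^k+\frac{6}{9R^2}\,\varepsilon^k\Lambda^k\le2\varepsilon^k\Lambda^k .
$$
This proves the first inequality, because $2^{2/k}\le3/2$.

By \eqref{trivial} and \eqref{indep}, both $[y;w_0]$ and $[y;w_1]$ are at most $2\Lambda$. Lemma \ref{parallelogram}, with $P=\langle y,\cdot\rangle^k$, gives $[y;\phi]^k\le4(2\Lambda)^k\le(3\Lambda)^k$.

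\vskip0.2truecm
{\it Step 5: conclusion.}
For a random control $w$, let us set
$$
J(w):=\E\int\langle a,\omega\rangle^{k-2}\langle y,\omega\rangle^2d\nu_w(\omega).
$$
From \eqref{trivial}, \eqref{holder}, \eqref{indep} and \eqref{diff} we obtain
$$
J(w_0)\le\varepsilon^2\Lambda^k,\qquad J(\phi)\le[a;\phi]^{k-4}\,[a;\phi]^2\,[y;\phi]^2\le\tfrac{27}2\,\varepsilon^2\Lambda^k .
$$
The second estimate is the place where $k\ge4$ is essential. The integrand of $J$ is nonnegative and $w_1=w_0+\phi$, so Lemma \ref{parallelogram} yields
$$
J(w_1)\le2J(w_0)+2J(\phi)\le29\,\varepsilon^2\Lambda^k .
$$
Finally, $\langle a,\omega\rangle^2\le2\langle y,\omega\rangle^2+2\langle y-a,\omega\rangle^2$. Hence, by \eqref{holder} and \eqref{indep},
$$
[a;w_1]^k\le2J(w_1)+2\Lambda^{k-2}[y-a;w_1]^2\le60\,\varepsilon^2\Lambda^k=\tfrac{60}{64}\,\kappa\Lambda^k .
$$
Since $\Lambda>0$, this contradicts \eqref{large}. \qed

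\section{Reductions of optimal amplitude}\label{secconstr}

It remains to prove the lower bounds in Theorems \ref{main} and \ref{ratio}. Throughout this section $2\le d\le m$. We need a standard consequence of hypercontractivity (see \cite[Chapters 9 and 10]{OD}), whose proof is recalled in Appendix \ref{app}.

\begin{lemma}\label{bonami}
Let $u\in U_{1/2}$ and let $p$ be a polynomial of degree at most $d$ on $\Sigma$. Then
$$
\|p\|_{L^2(\mu_u)}\le6^d\|p\|_{L^1(\mu_u)} .
$$
If moreover $\int p\,d\mu_u=0$, then $\mu_u\{p\ge0\}\ge36^{-d}/4$.
\end{lemma}

\subsection{Affine reductions}

The following lemma and its proof are those of \cite[Section 3.1]{OZ}, where the constant is $e^{-d}$.

\begin{lemma}\label{ball}
The polytope $\cP$ contains every $z\in\R^M$ with $|z|\le6^{-d}$.
\end{lemma}

\begin{proof}
Let $P$ be an affine function which is nonnegative on $\cP$, and set $p:=P\circ v$. Then $P(0)=\|p\|_{L^1(\mu_0)}$. By orthonormality, $|\nabla P|\le\|p\|_{L^2(\mu_0)}\le6^dP(0)$. Hence $P(z)\ge0$, so $z$ cannot be separated from $\cP$.
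\end{proof}

Take $N=M$; any further controls can be left unused. The map $Q(w):=6^{-d}M^{-1/2}w$ is a reduction. Its ratio is at least $6^{-d}M^{-1/2}$, since $\cP\subseteq[-1,1]^M$. This completes the proof of Theorem \ref{ratio}.

Next, let $\eta:=6^{-d}/\sqrt{2m}$ and $Q_S(w):=\eta^{|S|}w_S$. Then $v(U_\eta)\subseteq Q(\B)$, and
$$
|Q(w)|^2\le(1+\eta^2)^m-1\le2m\eta^2=36^{-d}\qquad\forall w\in\B .
$$
So $Q$ is a reduction, and Theorem \ref{main} {\bf (iii)} is proved.

\subsection{Quadratic reductions}

A quadratic map on a cube can select among finitely many velocities. The device below is the Fourier sampling identity of Bernstein and Vazirani \cite{BV}.

\begin{lemma}\label{selector}
Let $Y\subseteq\Sigma$, and let $N\ge\#Y$ be a power of two. Then there is a quadratic reduction with $N$ controls such that $v(Y)\subseteq Q(\B)$.
\end{lemma}

\begin{proof}
Attach to the points $y\in Y$ distinct rows $\chi_y\in\{-1,1\}^N$ of a Hadamard matrix, and set
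$$
Q(w):=\sum_{y\in Y}\frac{\langle\chi_y,w\rangle^2}{N^2}\,v(y).
$$
The coefficients are nonnegative, and their sum is at most $|w|^2/N\le1$. Since $0\in\cP$, we have $Q(\B)\subseteq\cP$. Moreover $Q(\chi_y)=v(y)$.
\end{proof}

The set $Y$ is provided by the usual random construction of nets.

\begin{lemma}\label{net}
For every $\eta\in\,]0,1/2]$ there is $Y\subseteq\Sigma$ such that
$$
v(U_\eta)\subseteq\co v(Y),\qquad\#Y\le80\cdot36^{2d}M^{3/2}e^{\eta^2m}.
$$
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the family of the sets $\{p\ge0\}\subseteq\Sigma$, where $p$ has degree at most $d$. These functions $p$ form a space of dimension $M+1$, so $\mathcal R$ has Vapnik--Chervonenkis dimension at most $M+1$. By Sauer's lemma (see \cite[Chapter 10]{Mat}),
$$
\#\mathcal R\le(2^m+1)^{M+1}\le2^{(m+1)(M+1)}.
$$
Set $\delta:=36^{-2d}e^{-\eta^2m}/16$, and draw $s:=\lceil(m+1)(M+1)/\delta\rceil$ independent uniform points of $\Sigma$. The probability that they miss some $E\in\mathcal R$ with $\mu_0(E)\ge\delta$ is at most $\#\mathcal R\cdot e^{-s\delta}<1$. Hence some set $Y$ of at most $s$ points meets every such $E$. Since $M\ge m(m+1)/2$, we have $m+1\le2\sqrt M$, and so $s\le5M^{3/2}/\delta$. This is the stated bound on $\#Y$.

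Now fix $u\in U_\eta$ and $\zeta\in\R^M$, and consider
$$
E:=\{y\in\Sigma:\ \langle\zeta,v(y)-v(u)\rangle\ge0\}\in\mathcal R .
$$
By \eqref{product} and Lemma \ref{bonami}, $\mu_u(E)\ge36^{-d}/4$. The density of $\mu_u$ with respect to $\mu_0$ is $\prod_i(1+u_iy_i)$, and its squared $L^2(\mu_0)$-norm is $\prod_i(1+u_i^2)\le e^{\eta^2m}$. The Cauchy--Schwarz inequality gives $\mu_0(E)\ge\delta$, so $Y$ meets $E$. As $\zeta$ is arbitrary, $v(u)\in\co v(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} {\bf (ii)}]
If $N\ge2^m$, apply Lemma \ref{selector} with $Y=\Sigma$ and $2^m$ controls.

Now let $N\ge M^2$, and set $\eta:=\min\{1/2,\sqrt{\log N/(8m)}\}$. The set $Y$ of Lemma \ref{net} verifies $2\,\#Y\le160\cdot36^{2d}N^{7/8}$. This is at most $N$ as soon as $N\ge N_d:=(160\cdot36^{2d})^8$. In that case there is a power of two between $\#Y$ and $N$, and Lemma \ref{selector} gives $\eta_2\ge\eta$. If instead $N<N_d$, then $\log N$ is bounded in terms of $d$, and the conclusion follows from $\eta_2\ge\eta_1\ge6^{-d}/\sqrt{2m}$.
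\end{proof}

\appendix
\section{Proof of Lemma \ref{bonami}}\label{app}

We follow Bonami's classical induction. All expectations are taken with respect to $\mu_u$. The variables $\xi_i:=(y_i-u_i)/\sqrt{1-u_i^2}$ are independent, with mean $0$, variance $1$ and $|\xi_i|\le\sqrt3$. Let us show, by induction on $m$ and for all $d$, that
\begin{equation}\label{fourth}
\E p^4\le36^d(\E p^2)^2 .
\end{equation}

This is clear if $m=0$ or $d=0$. Otherwise write $p=\xi_mp_1+p_2$, where $p_1,p_2$ do not depend on $y_m$ and have degree at most $d-1$ and $d$, respectively. We have $|\E\xi_m^3|\le\sqrt3$, $\E\xi_m^4\le3$ and $4\sqrt3\,|p_1^3p_2|\le2p_1^4+6p_1^2p_2^2$. Therefore
$$
\E p^4\le5\,\E p_1^4+12\,\E p_1^2p_2^2+\E p_2^4 .
$$
By the Cauchy--Schwarz inequality and the inductive hypothesis, the right-hand side is at most
$$
36^d\Big(\tfrac5{36}(\E p_1^2)^2+2\,\E p_1^2\,\E p_2^2+(\E p_2^2)^2\Big)\le36^d(\E p^2)^2 .
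$$
This proves \eqref{fourth}.

H\"older's inequality gives $(\E p^2)^3\le(\E|p|)^2\,\E p^4$, and the first assertion follows. If $\E p=0$ and $p\not\equiv0$, then
$$
6^{-d}\|p\|_{L^2}\le\E|p|=2\,\E\big[p\,{\bf 1}_{\{p\ge0\}}\big]\le2\|p\|_{L^2}\,\mu_u\{p\ge0\}^{1/2},
$$
which gives the second assertion. The case $p\equiv0$ is trivial. \qed

\end{document}
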